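# A SHORT PROOF OF THE Φ-REGRET GUARANTEE FOR ONLINE SUBMODULAR MAXIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem shows that, in Online Submodular Maximization (OSM), low regret against affine and quadratic transformations survives the passage from fractional points to feasible sets. Its proof compares the transformed action with an independently sampled set, using an induction based on a correlation inequality. We show that this comparison is unnecessary. If the reward is bounded by an affine function *before* averaging over the rounding, only the marginals of the transformed action matter. The full theorem then follows, with explicit constants, from a single one-round inequality and one martingale per transformation. We also shorten the accompanying polynomial-time construction: iterating a transformation from the origin already finds an approximate fixed point.

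## 1 INTRODUCTION

Many sequential decisions consist of choosing a few items whose joint value has diminishing returns, as in seeding a social network or filling a cache. In OSM, a learner picks a set $S_t\subseteq[n]$ of at most $k$ items in each of $T$ rounds. It then sees a monotone submodular function $f_t$ and collects $f_t(S_t)$.

One way to judge such a learner is to ask whether a fixed rule for editing its choices, such as trading one item for another, would have paid off. For a family $\Phi$ of rules and an approximation factor $\alpha$, this is measured by

$$\alpha\max_{\phi\in\Phi}\sum_{t=1}^T f_t(\phi(S_t))-\sum_{t=1}^T f_t(S_t).$$

Anonymous (2026), which we call the *source paper*, introduced affine and quadratic families for which this quantity can be made sublinear in polynomial time. Its main result, Theorem 6.3, converts a regret bound for linear rewards on a relaxation into a high-probability bound for the rounded actions. The apparent difficulty is that the coordinates of $\phi(S_t)$ are correlated, both by the rounding and by $\phi$.

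In this paper, we prove that theorem without analyzing these correlations. The algorithm, the transformation classes, the approximation factor, and the order of the error term are unchanged. The result is Theorem 4.2, and its proof is Appendix A. Appendix B reproves the published rounding guarantee that both papers use, and Appendix C treats the polynomial-time policy.

## 2 Related Work and Techniques

Our argument applies known inequalities in a different order, which removes the longest step of the existing proof.

**Φ-Regret for Submodular Rewards.** The closest work is the source paper, which contains the only earlier proof we know. Let $\boldsymbol x$ be the rounding of a fractional point $\boldsymbol y$, and let $F$ be the multilinear extension of $f$. That proof first establishes

$$\mathbb E[f(\phi(\boldsymbol x))]\le F(\phi(\boldsymbol y)) \tag{1}$$

by induction on the output coordinates, applying the Harris inequality at each step (Lemmas C.1–C.3). It counts the transformations using coefficient bounds from its polyhedral descriptions. It proves separate concentration lemmas for the comparator and the learner (Lemmas C.6–C.7). Finally, it bounds $F(\phi(\boldsymbol y))$ by an affine function, using an inequality quoted from Q. Zhang et al. (2022).

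We apply the affine bound first, at the random *set* $\phi(\boldsymbol x)$. Linearity of expectation then does the work of (1), so the induction and its correlation inequality disappear. Since the affine bound is needed only at sets, we derive it directly in a few lines. We also count transformations by their values, which needs no coefficient bounds, and merge the two concentration arguments. From the source paper we keep the use of a union bound over transformations, and the observation that monotonicity and multilinearity control the marginals of $\phi(\boldsymbol x)$.

**Linearization and Rounding.** The affine bound is not new. It is the inequality of Q. Zhang et al. (2022) restricted to sets. It descends from the marginal-value bound of Nemhauser et al. (1978) and the non-oblivious potentials of Filmus & Ward (2014). Averaging an affine upper bound over a correlated random set is also how Calinescu et al. (2007) bound the concave closure. Pedramfar & Aggarwal (2024) develop linearization into a general online reduction, and Nikolaou & Terzi (2026) and Quinn & Aggarwal (2026) use it against fixed sets under bandit feedback. The rounding guarantee is due to Kashaev & Santiago (2023) and Chekuri et al. (2014). Its proof does use the Harris inequality; what we remove is the additional use on the comparator's side.

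**Fixed Points.** The fractional policy of Section 5 is the source paper's instance of the reduction of Gordon et al. (2008), with a different inner loop. We use the classical Kleene–Tarski iteration of a monotone map from the least element. B. Zhang et al. (2024) telescope along an orbit to obtain a fixed point in expectation. Here the orbit is increasing, so the same telescoping gives a single approximate fixed point.

## 3 Preliminaries and Background

**Notation.** Sets are identified with their indicator vectors, and inequalities between vectors are coordinatewise. We write $y(S)=\sum_{i\in S}y_i$. For an integer $1\le k\le n$, let

$$\mathcal Y=\{\boldsymbol y\in[0,1]^n:\mathbf 1^\top\boldsymbol y\le k\},\qquad \mathcal X=\mathcal Y\cap\{0,1\}^n,$$

$$\beta=1-\frac{e^{-k}k^k}{k!},\qquad \alpha=\beta\Big(1-\frac1e\Big).$$

### 3.1 Online Submodular Maximization

A *reward* is a monotone submodular function $f:2^{[n]}\to[0,M]$ with $f(\emptyset)=0$, where $M>0$. Let $R(\boldsymbol y)$ contain each item $i$ independently with probability $y_i$. The multilinear extension $F(\boldsymbol y)=\mathbb E[f(R(\boldsymbol y))]$ is affine in each coordinate, so

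$$\partial_iF(\boldsymbol y)=\mathbb E\big[f(R(\boldsymbol y)\cup\{i\})-f(R(\boldsymbol y)\setminus\{i\})\big]\in[0,M]. \tag{2}$$

The auxiliary function $\Psi(\boldsymbol y)=\int_0^1 z^{-1}e^{z-1}F(z\boldsymbol y)\,dz$ enters only through its gradient,

$$\nabla\Psi(\boldsymbol y)=\int_0^1e^{z-1}\nabla F(z\boldsymbol y)\,dz\in[0,M]^n. \tag{3}$$

**Rounding.** Given $\boldsymbol y\in\mathcal Y$, the contention resolution scheme (CRS) of Kashaev & Santiago (2023) draws $R(\boldsymbol y)$ and deletes items to obtain a set $\Xi(\boldsymbol y)\in\mathcal X$. It can be run in polynomial time. For every reward $f$,

$$\Xi(\boldsymbol y)\subseteq R(\boldsymbol y)\qquad\text{and}\qquad\mathbb E[f(\Xi(\boldsymbol y))]\ge\beta F(\boldsymbol y). \tag{4}$$

The inequality holds because the scheme is monotone and $\beta$-balanced (Kashaev & Santiago, 2023, Theorems 2.1 and 2.5 and Proposition 2.1), and every such scheme satisfies it (Chekuri et al., 2014, Theorem 1.3). It does not involve transformations. Appendix B specifies the scheme and proves (4).

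**Relax-and-Round.** In round $t$, a fractional policy chooses $\boldsymbol y_t\in\mathcal Y$ and the learner plays $\boldsymbol x_t=\Xi(\boldsymbol y_t)$. The policy then receives the linear reward $\langle\boldsymbol g_t,\cdot\rangle$, where $\boldsymbol g_t=\nabla\Psi_t(\boldsymbol y_t)$.

As in the source paper, $f_t$ and $\boldsymbol y_t$ may depend on the past, but both are fixed before the rounding randomness of round $t$ is drawn. We let $\mathcal H_{t-1}$ record everything determined before that draw, and $\mathcal H_T$ the whole run.

### 3.2 Affine and Quadratic Transformations

For $\ell\in\{1,2\}$, the class $\widetilde\Phi_\ell$ consists of the nondecreasing maps $\phi:[0,1]^n\to[0,1]^n$ whose coordinates are multilinear polynomials of degree at most $\ell$ and which, for some $\rho\in[0,1]$, satisfy

$$\mathbf 1^\top\phi(\boldsymbol y)=\mathbf 1^\top\phi(\mathbf 0)+\rho\,\mathbf 1^\top\boldsymbol y\quad\text{for all }\boldsymbol y,\qquad \mathbf 1^\top\phi(\mathbf 0)+\rho k\le k. \tag{5}$$

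These conditions give $\phi(\mathcal Y)\subseteq\mathcal Y$. The subclass $\Phi_\ell$ consists of the maps that send $\{0,1\}^n$ into itself. Put $p_\ell=\sum_{j=0}^{\ell}\binom nj$ and $d_\ell=np_\ell$. The two regrets to be compared are

$$\mathcal R^{\Phi_\ell}_{\alpha,\mathcal X}=\max_{\phi\in\Phi_\ell}\sum_{t=1}^T\big(\alpha f_t(\phi(\boldsymbol x_t))-f_t(\boldsymbol x_t)\big),\qquad \mathcal R^{\widetilde\Phi_\ell}_{1,\mathcal Y}=\max_{\phi\in\widetilde\Phi_\ell}\sum_{t=1}^T\langle\boldsymbol g_t,\phi(\boldsymbol y_t)-\boldsymbol y_t\rangle .$$

### 3.3 Concentration

We use the Azuma–Hoeffding inequality in its form for variables confined to an interval (Hoeffding, 1963; Azuma, 1967). If each $D_t\in[-M,M]$ is $\mathcal H_t$-measurable and $q\in(0,1)$, then with probability at least $1-q$,

$$\sum_{t=1}^TD_t\le\sum_{t=1}^T\mathbb E[D_t\mid\mathcal H_{t-1}]+M\sqrt{2T\log(1/q)}. \tag{6}$$

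## 4 From Linear Φ-Regret to Submodular Φ-Regret

We first compare the two regrets in a single round, and then sum over rounds.

### 4.1 A One-Round Inequality

**Lemma 4.1.** *Let $f$ be a reward, $\boldsymbol y\in\mathcal Y$, $\boldsymbol g=\nabla\Psi(\boldsymbol y)$, and $\boldsymbol x=\Xi(\boldsymbol y)$. For every $\phi\in\Phi_\ell$,*

$$\mathbb E\big[\alpha f(\phi(\boldsymbol x))-f(\boldsymbol x)\big]\le\beta\,\langle\boldsymbol g,\phi(\boldsymbol y)-\boldsymbol y\rangle .$$

Appendix A.1 contains the proof. It bounds $(1-1/e)f$ by an affine function with slope $\boldsymbol g\ge\mathbf 0$ and then uses $\mathbb E[\phi(\boldsymbol x)]\le\phi(\boldsymbol y)$.

### 4.2 The High-Probability Guarantee

A map in $\Phi_\ell$ is specified by $d_\ell$ bits, so a union bound turns Lemma 4.1 into Theorem 6.3 of the source paper, with an explicit error term.

**Theorem 4.2.** *Fix $\ell\in\{1,2\}$ and $p\in(0,1)$. For any fractional policy and any rewards $f_1,\dots,f_T$ with values in $[0,M]$, Relax-and-Round with CRS rounding satisfies, with probability at least $1-p$,*

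$$\mathcal R^{\Phi_\ell}_{\alpha,\mathcal X}\le\beta\,\mathcal R^{\widetilde\Phi_\ell}_{1,\mathcal Y}+M\sqrt{2T\Big(d_\ell\log2+\log\frac1p\Big)} .$$

Appendix A.2 contains the proof.

**Remark.** The proof uses only two consequences of the rounding: $\mathbb E[\phi(\boldsymbol x)]\le\phi(\boldsymbol y)$ and $\mathbb E[f(\boldsymbol x)]\ge\beta F(\boldsymbol y)$. Randomized pipage rounding, which does not look at $f$, produces $\boldsymbol x\in\mathcal X$ with $\mathbb E[\boldsymbol x]=\boldsymbol y$ and $\mathbb E[f(\boldsymbol x)]\ge F(\boldsymbol y)$ (Calinescu et al., 2011). For affine $\phi$ it therefore has both properties with $\beta$ replaced by $1$. With that rounding, the same proof gives the case $\ell=1$ at the factor $\alpha=1-1/e$.

Inequality (1) fails for pipage rounding. For $n=2$, $k=1$, $\boldsymbol y=(\frac12,\frac12)$, $f(S)=\min\{1,|S|\}$, and $\phi$ the identity, its two sides are $1$ and $\frac34$.

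## 5 An Efficient Fractional Policy

Theorem 4.2 holds for every policy and does not depend on this section. To obtain an algorithm from it, one needs an efficient policy with small linear regret.

### 5.1 Fixed Points by Monotone Iteration

The source paper finds approximate fixed points by proving non-expansiveness and analyzing an anchored contraction (its Lemmas 6.1 and 6.2). Monotonicity is enough.

**Lemma 5.1.** *Let $\phi:\mathcal Y\to\mathcal Y$ be nondecreasing and let $\epsilon>0$. Set $\boldsymbol y^0=\mathbf 0$ and $\boldsymbol y^{s+1}=\phi(\boldsymbol y^s)$. Then $\|\phi(\boldsymbol y^s)-\boldsymbol y^s\|_1\le\epsilon$ for some $s<\lceil k/\epsilon\rceil$.*

Appendix C.1 contains the proof.

### 5.2 Learning the Transformation

Write $\phi_\Theta(\boldsymbol y)=\Theta\mathbf z_\ell(\boldsymbol y)$, where $\mathbf z_\ell$ lists the $p_\ell$ multilinear monomials of degree at most $\ell$. Let $\mathcal P_\ell=\{\Theta:\phi_\Theta\in\widetilde\Phi_\ell\}$ and start from any $\Theta_1\in\mathcal P_\ell$. In round $t$, obtain $\boldsymbol y_t$ by applying Lemma 5.1 to $\phi_{\Theta_t}$ with $\epsilon=T^{-1/2}$. After receiving $\boldsymbol g_t$, set

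$$\Theta_{t+1}=\Pi_{\mathcal P_\ell}\big(\Theta_t+\eta\,\boldsymbol g_t\mathbf z_\ell(\boldsymbol y_t)^\top\big),\qquad\eta=\frac{2}{M\sqrt T},$$

where $\Pi_{\mathcal P_\ell}$ is Euclidean projection.

**Corollary 5.2.** *Given the gradients $\boldsymbol g_t$, this policy runs in polynomial time and has $\mathcal R^{\widetilde\Phi_\ell}_{1,\mathcal Y}\le(2d_\ell+1)M\sqrt T$. Hence, with probability at least $1-p$,*

$$\mathcal R^{\Phi_\ell}_{\alpha,\mathcal X}\le O\Big(M\sqrt T\,\big(d_\ell+\sqrt{\log(1/p)}\big)\Big).$$

Appendix C.2 contains the proof.

## 6 Conclusions

Once the reward has been linearized, the Φ-regret guarantee for OSM depends on the transformed action only through its marginals. Monotonicity of the transformations, which controls those marginals, also supplies the fixed points.

**Limitations and Future Directions.** We bypass inequality (1) and do not reprove it; it may be useful elsewhere. Our argument removes the factor $\beta$ for affine transformations, but we do not know whether an efficient algorithm can avoid it for quadratic ones.

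## A Proof of the Main Guarantee

### A.1 Proof of Lemma 4.1

For any sets $U,A\subseteq[n]$, monotonicity and submodularity give

$$f(U)\le f(A\cup U)\le f(A)+\sum_{i\in U}\big(f(A\cup\{i\})-f(A\setminus\{i\})\big).$$

Let $\boldsymbol u=\mathbf 1_U$ and $z\in[0,1]$. Averaging over $A=R(z\boldsymbol y)$ and using (2), we get $f(\boldsymbol u)\le F(z\boldsymbol y)+\langle\nabla F(z\boldsymbol y),\boldsymbol u\rangle$. After multiplication by $e^{z-1}$, this reads

$$e^{z-1}f(\boldsymbol u)\le\frac{d}{dz}\big[e^{z-1}F(z\boldsymbol y)\big]+e^{z-1}\langle\nabla F(z\boldsymbol y),\boldsymbol u-\boldsymbol y\rangle .$$

Integrate over $[0,1]$, using (3) and $F(\mathbf 0)=0$:

$$(1-1/e)\,f(\boldsymbol u)\le F(\boldsymbol y)+\langle\boldsymbol g,\boldsymbol u-\boldsymbol y\rangle\qquad\text{for all }\boldsymbol u\in\{0,1\}^n. \tag{7}$$

Next, we have

$$\mathbb E[\phi(\boldsymbol x)]\le\mathbb E[\phi(R(\boldsymbol y))]=\phi(\boldsymbol y).$$

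The inequality holds because $\boldsymbol x\subseteq R(\boldsymbol y)$ and $\phi$ is nondecreasing. The equality holds because $\phi$ is multilinear and $R(\boldsymbol y)$ has independent coordinates.

Now put $\boldsymbol u=\phi(\boldsymbol x)\in\{0,1\}^n$ in (7) and take expectations. Since $\boldsymbol g\ge\mathbf 0$,

$$(1-1/e)\,\mathbb E[f(\phi(\boldsymbol x))]\le F(\boldsymbol y)+\langle\boldsymbol g,\phi(\boldsymbol y)-\boldsymbol y\rangle .$$

Multiply by $\beta$ and use $\beta F(\boldsymbol y)\le\mathbb E[f(\boldsymbol x)]$ from (4). □

### A.2 Proof of Theorem 4.2

The value of a multilinear polynomial at a set $S$ is the sum of its coefficients indexed by subsets of $S$. If its degree is at most $\ell$, its coefficients can therefore be recovered, in order of size, from its values on the $p_\ell$ sets of size at most $\ell$. For each of the $n$ coordinates of $\phi\in\Phi_\ell$, these values are bits. Thus $|\Phi_\ell|\le2^{d_\ell}$.

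Fix $\phi\in\Phi_\ell$ and let $D_t=\alpha f_t(\phi(\boldsymbol x_t))-f_t(\boldsymbol x_t)\in[-M,M]$. Applying Lemma 4.1 conditionally on each $\mathcal H_{t-1}$ gives, almost surely,

$$\sum_{t=1}^T\mathbb E[D_t\mid\mathcal H_{t-1}]\le\beta\sum_{t=1}^T\langle\boldsymbol g_t,\phi(\boldsymbol y_t)-\boldsymbol y_t\rangle\le\beta\,\mathcal R^{\widetilde\Phi_\ell}_{1,\mathcal Y}.$$

By (6) with $q=2^{-d_\ell}p$, the sum $\sum_tD_t$ exceeds the bound in the theorem with probability at most $2^{-d_\ell}p$. A union bound over $\Phi_\ell$ finishes the proof. □

## B The Rounding Guarantee

The source paper cites (4) from the literature, and a reader who accepts it can skip this appendix. The telescoping identities below are those of Kashaev & Santiago (2023, Lemmas 2.2–2.3). We replace their multivariate maximization by a Bernoulli–Poisson comparison, as used by Barman et al. (2020). The final step is the standard argument for monotone schemes (Chekuri et al., 2014). We use the inequality of Harris (1960): two nonincreasing functions of independent Bernoulli variables have nonnegative covariance.

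**The scheme.** Write $R=R(\boldsymbol y)$ and $\boldsymbol x=\Xi(\boldsymbol y)$. Fix an item $i$, and put $B=R\setminus\{i\}$ and $N=|B|$. Given $R$ with $i\in R$, the scheme keeps $i$ with probability

$$c(B)=\begin{cases}1,&N<k,\\[3pt]\dfrac{k-y_i+y(B)/N}{N+1},&N\ge k.\end{cases}$$

Both implementations described in the source paper have these marginals. We use only the marginals and the inclusion $\boldsymbol x\subseteq R$.

**The function $c$ is nonincreasing.** Since $c\le1$, it suffices to consider $N\ge k$. For $j\notin B\cup\{i\}$, we have $y_j\le k-y_i\le(N+1)c(B)$. Hence

$$(N+2)\,c(B\cup\{j\})=k-y_i+\frac{y(B)+y_j}{N+1}\le(N+1)c(B)+c(B).$$

**Its mean is at least $\beta$.** Let $\mu=\mathbb E[N]\le k-y_i$ and $a_m=\mathbb E[(m-y(B))\mathbf 1\{N=m\}]$. Then

$$a_{m+1}=\sum_{j\ne i}y_j(1-y_j)\Pr\big[|B\setminus\{j\}|=m\big]=\mathbb E\big[(\mu-y(B))\mathbf 1\{N=m\}\big]. \tag{8}$$

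The first equality expands $N-y(B)$ as $\sum_{j\in B}(1-y_j)$. The second expands $\mu-y(B)$ as $\sum_{j\notin B\cup\{i\}}y_j$. When $N=m\ge k$,

$$1-c(B)\le1-\frac{\mu+y(B)/m}{m+1}=\frac{m-y(B)}{m}-\frac{\mu-y(B)}{m+1}.$$

By (8), we also have $a_m-a_{m+1}=(m-\mu)\Pr[N=m]$. Since $a_m=0$ for $m\ge n$, telescoping twice gives

$$1-\mathbb E[c(B)]\le\sum_{m\ge k}\Big(\frac{a_m}{m}-\frac{a_{m+1}}{m+1}\Big)=\frac{a_k}{k}=\frac1k\sum_{m\ge k}(m-\mu)\Pr[N=m]\le\frac{\mathbb E[(N-\mu)_+]}{k}.$$

At every integer, a convex function $h$ lies on or above the line through $(0,h(0))$ and $(1,h(1))$. Replacing a Bernoulli variable by a Poisson variable of the same mean therefore cannot decrease the expectation of $h$. Make this replacement for the independent summands of $N$, one at a time. Then add an independent centered Poisson variable with parameter $k-\mu$, which by Jensen's inequality cannot decrease the expectation either. For $Z\sim\mathrm{Poisson}(k)$, we obtain

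$$\mathbb E[(N-\mu)_+]\le\mathbb E[(Z-k)_+]=k\sum_{m>k}\big(\Pr[Z=m-1]-\Pr[Z=m]\big)=k\Pr[Z=k]=k(1-\beta).$$

Thus $\mathbb E[c(B)]\ge\beta$.

**From items to rewards.** Let $w_i=f((R\cap[i-1])\cup\{i\})-f(R\cap[i-1])$. Adding items in increasing order gives $f(R)=\sum_{i\in R}w_i$. Since $\boldsymbol x\subseteq R$, submodularity likewise gives $f(\boldsymbol x)\ge\sum_ix_iw_i$.

Both $c$ and $w_i\ge0$ are nonincreasing functions of $B$, and $B$ is independent of the event $i\in R$. By the Harris inequality,

$$\mathbb E[x_iw_i]=y_i\,\mathbb E[c(B)w_i]\ge\beta y_i\,\mathbb E[w_i]=\beta\,\mathbb E[\mathbf 1\{i\in R\}w_i].$$

Summing over $i$ proves (4). □

## C The Fractional Policy

### C.1 Proof of Lemma 5.1

Since $\boldsymbol y^1\ge\mathbf 0=\boldsymbol y^0$ and $\phi$ is nondecreasing, $\boldsymbol y^{s+1}\ge\boldsymbol y^s$ for every $s$. With $L=\lceil k/\epsilon\rceil$, it follows that

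$$\sum_{s=0}^{L-1}\|\boldsymbol y^{s+1}-\boldsymbol y^s\|_1=\mathbf 1^\top\boldsymbol y^L\le k.$$

One of these $L$ terms is at most $\epsilon$. □

### C.2 Proof of Corollary 5.2

**Projection.** We rederive the source paper's description of $\mathcal P_\ell$. Write

$$\phi_i(\boldsymbol y)=b_i+\sum_jA_{ij}y_j+\sum_{j<h}Q_{i,\{j,h\}}y_jy_h,$$

with $Q=0$ when $\ell=1$. Minimizing each partial derivative over the cube shows that $\phi$ is nondecreasing exactly when

$$A_{ij}+\sum_{h\ne j}\min\{0,Q_{i,\{j,h\}}\}\ge0\qquad\text{for all }i,j.$$

This condition becomes linear when each minimum is replaced by a variable bounded above by both of its arguments. Given monotonicity, the range condition is $\phi(\mathbf 0)\ge\mathbf 0$ and $\phi(\mathbf 1)\le\mathbf 1$. Condition (5) says that $\sum_iA_{ij}=\rho$, $\sum_iQ_{i,\{j,h\}}=0$, and $\sum_ib_i+\rho k\le k$, with $\rho\in[0,1]$.

Projection is therefore a convex quadratic program with $O(n^3)$ variables and constraints. Each round needs one projection and at most $\lceil k\sqrt T\rceil$ evaluations of $\phi_{\Theta_t}$.

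**Regret.** By monotonicity and the range condition, the numbers

$$b_i=\phi_i(\emptyset),\qquad A_{ij}=\phi_i(\{j\})-\phi_i(\emptyset),\qquad A_{ij}+Q_{i,\{j,h\}}=\phi_i(\{j,h\})-\phi_i(\{h\})$$

lie in $[0,1]$. All coefficients thus lie in $[-1,1]$, so $\mathcal P_\ell$ has diameter at most $D=2\sqrt{d_\ell}$. By (3), the gradients $\boldsymbol g_t\mathbf z_\ell(\boldsymbol y_t)^\top$ have Frobenius norm at most $G=M\sqrt{d_\ell}$.

Projected gradient ascent with these bounds has static regret at most $D^2/(2\eta)+\eta G^2T/2$ (Zinkevich, 2003), which here equals $2d_\ell M\sqrt T$. For every $\phi\in\widetilde\Phi_\ell$, therefore,

$$\begin{aligned}\sum_{t=1}^T\langle\boldsymbol g_t,\phi(\boldsymbol y_t)-\boldsymbol y_t\rangle&=\sum_{t=1}^T\langle\boldsymbol g_t,\phi(\boldsymbol y_t)-\phi_{\Theta_t}(\boldsymbol y_t)\rangle+\sum_{t=1}^T\langle\boldsymbol g_t,\phi_{\Theta_t}(\boldsymbol y_t)-\boldsymbol y_t\rangle\\&\le2d_\ell M\sqrt T+MT\epsilon=(2d_\ell+1)M\sqrt T.\end{aligned}$$

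The high-probability bound follows from Theorem 4.2. □
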